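# The Optimal Constraint on the Geometric Rate of Random Walk Metropolis-Hastings for High-Dimensional Dissipative Targets with Linear Gradient Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya and Jones bounded the geometric rate $\rho$ of random walk Metropolis-Hastings on $\mathbb R^p$ using a lower bound on the radial derivative of $U=-\log f$ and a proportional upper bound on $\|\nabla U\|$. The best conclusion available from this information is determined here when the two bounds are $m\|x\|$ and $L\|x\|$ with $m<L$. The dimension is assumed large in terms of $m/L$, and the irregularity of $U$ near the origin is assumed small compared with $p$.

The worst-case rate is then exactly $1-\omega_p$, where $\omega_p$ is the fraction of directions lying in a cone of half-angle $\arcsin(m/L)$. This holds for every bounded, spherically symmetric proposal satisfying two moment conditions, including the Gaussian with its usual scaling. No symmetric random walk proposal density has a better worst case.

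When the two bounds hold everywhere, the worst-case Poincaré constant is also found, up to a factor polynomial in $p$. It is $\Lambda^{p/2}/L$, where $\Lambda=(L/m)\cos^3\{\tfrac13\arccos(m/L)\}$. Under the usual Gaussian scaling, the worst-case mixing time from a warm start is $\Lambda^{p/2}e^{O(\sqrt p)}$.

## 1 Introduction

Random walk Metropolis-Hastings (RWMH) is often applied to a target about which little is known beyond the behavior of its tails. Such knowledge can be enough for geometric ergodicity [9, 13]. In the argument of Jarner and Hansen [9], a curvature condition places a cone of certainly accepted proposals at every distant point, and this cone produces a drift toward the origin.

Bhattacharya and Jones [4] made that argument quantitative. Write $U=-\log f$ for the potential of the target density. Their working hypothesis [4, Assumption 3 and Proposition 2], taken with $f_s(r)=mr$ and $C_1=0$, is that outside a ball
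$$
\langle x,\nabla U(x)\rangle\ge m\|x\|^2,\qquad \|\nabla U(x)\|\le L\|x\| . \tag{1}
$$
Their curvature constant is $\eta=m/L$. In optimization, these inequalities are called the restricted secant inequality and the upper error bound [8]. They require neither convexity nor a bounded Hessian.

Under the usual proposal scaling, the resulting lower bound on $1-\rho$ is doubly exponentially small in $p$ (Remark 1). The final remarks of [4] suggest that other drift functions or better inequalities may sharpen it. The question considered here is how much any method could gain.

In high dimension the answer is exact. Suppose that the irregularity of $U$ inside the ball is small compared with $p$, and that the proposal satisfies Assumption 2 below. Theorem 1 shows that
$$
\sup_f\rho=1-\omega_p,\qquad \omega_p\sim\frac{\eta^{p-1}}{\sqrt{2\pi p(1-\eta^2)}},
$$
where $\omega_p$ is the normalized solid angle of a cone of half-angle $\arcsin\eta$. Thus the probability of proposing into the cone is itself a lower bound on $1-\rho$. It needs no further factor for minorization, and it cannot be increased.

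The worst rate is caused by ridges far out in the tails. A separate obstruction comes from bottlenecks between sets of substantial probability. When (1) holds everywhere, Theorems 2 and 3 give the exact exponential order of this second obstruction. It is smaller than the first, and that fact is essential to Theorem 1.

Several lines of work are related. Andrieu, Lee, Power and Wang [1] bound the spectral gap by combining isoperimetry with a uniform lower bound on acceptance. Liu and Tong [11] and Power [12] extend this approach to certain non-smooth and steep potentials. Andrieu and Power [2] transfer Poincaré inequalities from the Langevin diffusion by smoothing, and their device is used in Lemma 3. These results take an isoperimetric or Poincaré constant as input, and their applications to RWMH use regularity that (1) does not provide.

Exponential difficulty is already known for dissipative targets. Chak [6, Theorem 3.6] shows that sampling them can require exponentially many evaluations even when the gradient is Lipschitz. It is also known that $\rho$ is at least the largest rejection probability [5, 13]. The contributions here are the exact worst-case rate, whose main part is the matching upper bound, and the sharp constant $\Lambda$. Neither appears to have been identified before.

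Section 2 gives the assumptions. Section 3 concerns the geometric rate, and Section 4 concerns Poincaré constants and mixing times. Section 5 records the limitations. The proofs are in the appendices.

## 2 RWMH and the Class of Targets

Let $F$ have a positive, continuously differentiable density $f=e^{-U}$ on $\mathbb R^p$. Let the proposal increment $Z$ have an even density $q$. The RWMH kernel is
$$
P(x,dy)=\Big(1\wedge\frac{f(y)}{f(x)}\Big)q(y-x)\,dy+\{1-a(x)\}\delta_x(dy),
$$
where $a(x)$ is the probability of accepting a proposal from $x$. With $\|\mu-F\|_{TV}=\sup_A|\mu(A)-F(A)|$, define
$$
\rho(f,q)=\sup_x\ \limsup_{n\to\infty}\|P^n(x,\cdot)-F\|_{TV}^{1/n}.
$$
This is the infimum of the rates for which a geometric bound holds with a finite prefactor at every $x$. Let $B_R$ be the closed ball of radius $R$ about the origin.

**Assumption 1.** Fix $0<m<L$ and $D\ge0$. There is $M\ge0$ such that (1) holds for $\|x\|\ge M$ and
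$$
LM^2+\max_{B_M}U-\min_{B_M}U\le D .
$$

Denote this class by $\mathcal F_p(D)$. In particular, $\mathcal F_p(0)$ consists of the targets satisfying (1) everywhere. If $|\log f(x)|\le\tilde f(\|x\|)$ with $\tilde f$ non-decreasing, as in [4, Assumption 4], one may take $D=LM^2+2\tilde f(M)$.

Set $\eta=m/L$ and $\theta=\arcsin\eta$. The constant $\kappa=\kappa(\eta)\in(0,1]$ in the next assumption is supplied by Theorem 1.

**Assumption 2.** The density $q$ is bounded and spherically symmetric, and $H=\sqrt L\,\|Z\|$ satisfies
$$
\mathbb E H\le\kappa\sqrt p,\qquad \mathbb E H^{-1}\le p^{1/3}.
$$

**Example 1.** If $Z\sim N(0,\varsigma^2I)$, then $\mathbb EH^2=L\varsigma^2p$ and $\mathbb EH^{-2}=\{L\varsigma^2(p-2)\}^{-1}$. For $p\ge4$, Assumption 2 therefore holds when $2p^{-5/3}\le L\varsigma^2\le\kappa^2$. For large $p$ this includes the usual scaling $\varsigma^2=\ell^2/(Lp)$ with any fixed $\ell>0$.

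## 3 The Optimal Constraint on the Geometric Rate

Define
$$
\omega_p=\frac{\int_0^\theta\sin^{p-2}\beta\,d\beta}{\int_0^\pi\sin^{p-2}\beta\,d\beta}.
$$

**Theorem 1.** *There are positive constants $\kappa$, $C_0$ and $p_0$, depending only on $\eta$, such that the following hold.*

*(i) Let $p\ge p_0$, suppose Assumptions 1 and 2 hold, and put $\gamma=\omega_p\exp\{-C_0(D-\kappa p)_+\}$. For all $x$ and $n$,*
$$
\|P^n(x,\cdot)-F\|_{TV}\le\Big(1+n\sqrt{\|q\|_\infty/f(x)}\Big)(1-\gamma)^n .
$$

*(ii) For every $p\ge2$ and every even density $q$,*
$$
\sup_{f\in\mathcal F_p(0)}\rho(f,q)\ge1-\omega_p .
$$

*Consequently, if $p\ge p_0$, $D\le\kappa p$ and $q$ satisfies Assumption 2, then*
$$
\sup_{f\in\mathcal F_p(D)}\rho(f,q)=\inf_{q'\ \mathrm{even}}\ \sup_{f\in\mathcal F_p(D)}\rho(f,q')=1-\omega_p .
$$

*Proof.* See Appendix B. ∎

Part (i) uses weighted paths, in the spirit of Diaconis and Stroock [7]. A path from a distant point first takes a step in the acceptance cone. Its second step can be drawn from a strictly wider cone, because the transverse parts of the two steps can be kept from reinforcing each other. The wider cone has exponentially larger probability, so the second step costs very little. This remaining cost is covered by a small outward flare of the acceptance region, which (1) forces.

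**Remark 1.** Take $D=0$, fix $m$ and $L$, and use the usual Gaussian scaling. In the notation of [4, Section 3], $\epsilon$ is at most the proposal probability of a cube contained in a fixed acute cone. Hence $\epsilon$ and $\delta$ are exponentially small in $p$, and the radii $\mathcal R_\epsilon$ and $\mathcal R_{\max}$ are exponentially large. The minorization constant is at most $\exp\{-2\tilde f(\mathcal R_{\max})\}$. The lower bound on $1-\rho$ stated in [4, Theorem 3] is therefore at most $\exp(-e^{cp})$ for some $c>0$ and all large $p$.

## 4 Poincaré Constants and Mixing Times

Let $C_P(f)$ be the least constant such that $\operatorname{Var}_F(G)\le C_P(f)\int\|\nabla G\|^2dF$ for all bounded $C^1$ functions $G$. Put
$$
\tau=\tfrac13\arccos\eta,\qquad \Lambda=\frac{\cos^3\tau}{\eta}=\frac1{1-3\tan^2\tau}\in(1,1/\eta).
$$

**Theorem 2.** *There are positive $c$, $C$ and $p_0$, depending only on $\eta$, such that for $p\ge p_0$,*
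$$
c\,p^{-1}\Lambda^{p/2}\le L\sup_{f\in\mathcal F_p(0)}C_P(f)\le C\,p^2\Lambda^{p/2}.
$$

*Proof.* See Appendix C.1. ∎

Let $t_{\rm mix}(f)$ be the least $n$ such that $\|\mu P^n-F\|_{TV}\le1/4$ for every probability measure $\mu\le2F$.

**Theorem 3.** *Fix $\ell>0$ and let $Z\sim N(0,\ell^2I/(Lp))$. There are positive $c$, $C$ and $p_0$, depending only on $\eta$ and $\ell$, such that for $p\ge p_0$,*
$$
c\,\Lambda^{p/2}\le\sup_{f\in\mathcal F_p(0)}t_{\rm mix}(f)\le e^{C\sqrt p}\Lambda^{p/2}.
$$

*Proof.* See Appendix C.2. ∎

**Example 2.** Let $L=2m$ and $D=0$, and use the proposal of Theorem 3. The worst value of $(1-\rho)^{-1}$ has order $\sqrt p\,2^p$. The worst mixing time from a warm start is $(1.288\ldots)^p\,e^{O(\sqrt p)}$.

## 5 Final Remarks

In the regime of the equality in Theorem 1, any improvement on $\rho\le1-\omega_p$ requires more information about the target. A prescribed Hessian bound is one example of such information, since the targets used in part (ii) have no common Hessian bound.

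The rate $1-\omega_p$ and the prefactor in Theorem 1 are explicit, but $\kappa$, $C_0$ and $p_0$ have not been evaluated. No equality is claimed in small dimension. The nonlinear functions $f_s$ permitted in [4] are not treated.

## Appendix A: Preliminary Results

### A.1 Conventions

Rescale space so that $L=1$ and $m=\eta$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\eta$, and "large $p$" means large in terms of $\eta$.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{p-1}$. The angle between a uniform direction and a fixed direction has density $\nu(\beta)\propto\sin^{p-2}\beta$. Let $\Omega$ be its distribution function, and write $\omega=\omega_p=\Omega(\theta)$. Then
$$
\omega\le\frac{\tan\theta}{p-1}\,\nu(\theta)\le C\eta^p,\qquad \Omega(\lambda t)\le\lambda^{p-1}\Omega(t)\quad(\lambda\ge1). \tag{2}
$$
The first bound follows by inserting $\cos\beta/\cos\theta\ge1$ into the integral defining $\omega$, and using $\nu(\theta)\le\sqrt p\,\eta^{p-2}$. The last follows from $\sin(\lambda\beta)\le\lambda\sin\beta$ for $0\le\lambda\beta\le\pi$.

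Assumption 1 implies
$$
U(x)-U(tx)\ge\tfrac\eta2(1-t^2)\|x\|^2-D\qquad(0\le t\le1), \tag{3}
$$
and, for any rectifiable path $\Gamma$ from $x$ to $y$,
$$
|U(x)-U(y)|\le\int_\Gamma\|z\|\,|dz|+D. \tag{4}
$$
To obtain these, use the oscillation bound between the first and last visits to $B_M$, and use (1) elsewhere.

### A.2 A Poincaré inequality on balls

In this subsection $p\ge3$, $n=p-2$ and $r_*=(n/\cos\tau)^{1/2}$. Write $\mu_\lambda(t)=t^ne^{-\lambda t^2/2}$.

**Lemma 1.** *Under Assumption 1, if the unit vectors $u,v$ make an angle $s<\pi/2$, then for every $t>0$,*
$$
f(tu)(t\cos s)^n\le e^{2D}\Lambda^{n/2}f(r_*v)\,r_*^n. \tag{5}
$$
*Moreover, $\mu_1(t)\le\Lambda^{n/2}\mu_1(r_*)$ for $t\le r_*$, and $\mu_\eta(t)\le\Lambda^{n/2}\mu_\eta(r_*)$ for $t\ge r_*$.*

*Proof.* Identify a plane containing $u,v$ with $\mathbb C$, so that $v=1$ and $u=e^{is}$. The map $z\mapsto z^2/2$ takes the first quadrant onto the upper half-plane and turns the integral in (4) into Euclidean length. It takes $tu$ to $\zeta=\varrho e^{i\psi}$, where $\varrho=t^2/2$ and $\psi=2s$. It takes $r_*v$ to $\varrho_*=n/(2\cos\tau)$.

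Move radially from $\zeta$ to a point $\zeta'\in[0,\zeta]$, and then straight to $\varrho_*$. By (3) and (4),
$$
U(r_*v)-U(tu)\le2D+d(\zeta),\qquad d(\zeta)=\min_{\zeta'\in[0,\zeta]}\big\{-\eta(\varrho-|\zeta'|)+|\zeta'-\varrho_*|\big\}.
$$
It therefore suffices to prove
$$
d(\zeta)+\frac n2\log\frac{\varrho\cos^2(\psi/2)}{\varrho_*}\le\frac n2\log\Lambda. \tag{6}
$$

Put $\phi=3\tau$, so that $\cos\phi=\eta$, and define
$$
\Psi(\zeta)=\Big[-\eta\varrho+\frac n2\log\frac\varrho{\varrho_*}\Big]+\Big[\varrho_*\cos\{(\phi-\psi)_+\}+n\log\cos\frac\psi2\Big].
$$
The first bracket is at most $-n/2+(n/2)\log(\cos\tau/\eta)$. The second is concave on $[0,\phi]$, is stationary at $\psi=2\tau$, and decreases beyond $\phi$. Its maximum is $n/2+n\log\cos\tau$. Thus $\Psi\le(n/2)\log\Lambda$.

For $\psi\le\phi$ let $\varrho_0(\psi)=\varrho_*\sin(\phi-\psi)/\sin\phi$. The points $\varrho_0(\psi)e^{i\psi}$ form a circular arc from $\varrho_*$ to $0$, inside the half-disc with diameter $[0,\varrho_*]$. By the sine rule, on this arc
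$$
|\varrho_0e^{i\psi}-\varrho_*|=\varrho_*\frac{\sin\psi}{\sin\phi}=-\eta\varrho_0+\varrho_*\cos(\phi-\psi). \tag{7}
$$
There are three cases.

1. If $\psi\ge\phi$, take $\zeta'=0$. The left side of (6) is at most $\Psi(\zeta)$.
2. If $\psi<\phi$ and $\varrho\ge\varrho_0(\psi)$, take $\zeta'=\varrho_0e^{i\psi}$. By (7), the same conclusion holds.
3. Otherwise $\zeta$ lies between the arc and its chord. Use $d(\zeta)\le|\zeta-\varrho_*|$, and rotate $\zeta$ clockwise about $\varrho_*$ until it meets the arc at a point $\tilde\zeta$. The rotation preserves $|\zeta-\varrho_*|$ and increases both $|\zeta|$ and $\operatorname{Re}\zeta$. Hence it increases $\varrho\cos^2(\psi/2)=(|\zeta|+\operatorname{Re}\zeta)/2$. By (7), the left side of (6) is at most $\Psi(\tilde\zeta)$.

This proves (6). When $\psi=0$, $d(\zeta)$ equals $\varrho_*-\varrho$ for $\varrho\le\varrho_*$ and $-\eta(\varrho-\varrho_*)$ for $\varrho\ge\varrho_*$. In that case (6) gives the last two assertions. ∎

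The next proof uses Klartag's localization theorem [10, Theorem 1.2], specialized to $\mathbb S^{p-1}$.

> If $\Phi$ is integrable and $\int\Phi\,d\sigma=0$, then $\sigma$ is a mixture of measures $\sigma_I$ satisfying $\int\Phi\,d\sigma_I=0$. Almost every $\sigma_I$ is either a point mass or has density $w^{p-2}$ with respect to arclength on an open minimizing geodesic, where $w$ is smooth, $w>0$ and $w''+w\le0$.

**Proposition 1.** *Under Assumption 1, for $R\in[2\sqrt p,\infty]$ and bounded $G\in C^1$,*
$$
\inf_{b\in\mathbb R}\int_{B_R}(G-b)^2dF\le Cp^2e^{CD}\Lambda^{p/2}\int_{B_R}\|\nabla G\|^2dF .
$$

*Proof.* Let $A$ denote a quantity $Ce^{CD}\Lambda^{p/2}$ whose constants may change from line to line. Put $I_*=[r_*,r_*+1/r_*]\subset(0,R)$.

*Radial step.* Fix a unit vector $u$ and $r\in I_*$, and let $k(t)=f(tu)t^{n+1}$. Put $T=(2p/\eta)^{1/2}$. The function $\mu_1$ is unimodal with mode $\sqrt n\le r_*$, and $\mu_\eta$ is unimodal with mode $\sqrt{n/\eta}\ge r_*$. Also $\mu_1(r)\ge e^{-3/2}\mu_1(r_*)$. Hence (3), (4) and Lemma 1 give
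$$
k(t)\le A\,k(t')\qquad\text{if }t\le t'\le r\ \text{ or }\ r\le t'\le t\le T .
$$
For $t\ge T$, the logarithmic derivative of $t\mu_\eta(t)$ is at most $-\eta t/2$. So (3) yields
$$
\int_{t'}^\infty t\,k(t)\,dt\le\frac2\eta e^Dk(t')\qquad(t'\ge T). \tag{8}
$$
Consequently $\int_0^{t'}|t-r|k(t)\,dt\le pA\,k(t')$ for $t'\le r$, and $\int_{t'}^\infty|t-r|k(t)\,dt\le pA\,k(t')$ for $t'\ge r$. Cauchy–Schwarz and Fubini now give
$$
\int_0^R\{G(tu)-G(ru)\}^2k(t)\,dt\le pA\int_0^R\|\nabla G(tu)\|^2k(t)\,dt. \tag{9}
$$
By Jensen's inequality, $G(ru)$ may be replaced in (9) by $\bar G(u)=r_*\int_{I_*}G(ru)\,dr$.

*Angular step.* Define
$$
S(u)=\int_0^Rf(tu)t^{n+1}dt,\qquad Y(v)=\int_{I_*}\|\nabla G(rv)\|^2f(rv)r^{n+1}dr .
$$
Suppose $u,v$ make an angle $s<\pi/2$. By (4), (5) and (8),
$$
S(u)\cos^ns\le\sqrt p\,A\,f(rv)r^{n+1}\qquad(r\in I_*).
$$
The spherical gradient satisfies $\|\nabla\bar G(v)\|^2\le Cp^{3/2}\int_{I_*}\|\nabla G(rv)\|^2dr$. Therefore
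$$
S(u)\cos^ns\ \|\nabla\bar G(v)\|^2\le p^2A\,Y(v). \tag{10}
$$

Choose $b$ with $\int(\bar G-b)S\,d\sigma=0$, and apply localization to $\Phi=(\bar G-b)S$. At a point mass, $\bar G=b$. On a geodesic, parametrized by arclength, let $s_0$ maximize the concave function $w$ over the closed interval.

If $s_0<s'<s$, then $w'(s')\le0$ and $s-s'\le\pi$, so
$$
\begin{aligned}
w(s)&=w(s')\cos(s-s')+w'(s')\sin(s-s')+\int_{s'}^s\sin(s-t)(w''+w)(t)\,dt\\
&\le w(s')\cos(s-s').
\end{aligned}
$$
In particular $s-s'<\pi/2$. The same argument applies on the other side of $s_0$. Since $b$ is the mean of $\bar G$ under the weight $Sw^n$, (10) gives
$$
\begin{aligned}
\int(\bar G-b)^2Sw^n\,ds&\le\int\{\bar G-\bar G(s_0)\}^2Sw^n\,ds\\
&\le\pi\iint_{s'\text{ between }s_0\text{ and }s}\bar G'(s')^2S(s)w(s)^n\,ds'\,ds\\
&\le\pi^2p^2A\int Yw^n\,ds' .
\end{aligned}
$$
Integrating over the mixture gives $\int(\bar G-b)^2S\,d\sigma\le p^2A\int Y\,d\sigma$. Together with (9), integrated over $u$, this proves the claim. ∎

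### A.3 Homogeneous targets

**Lemma 2.** *Let $j:[0,\pi]\to[\eta,1]$ be Lipschitz with $j^2+j'^2/4\le1$ almost everywhere. For each $\epsilon>0$ there is $j_\epsilon:[0,\pi]\to[\eta,1]$, with $|j_\epsilon-j|\le2\epsilon$, such that*
$$
f(x)\propto\exp\{-\tfrac12\|x\|^2j_\epsilon(\angle(x,e_1))\}
$$
*belongs to $\mathcal F_p(0)$. If $j$ is symmetric about $\pi/2$, so is $j_\epsilon$.*

*Proof.* Extend $j$ evenly and $2\pi$-periodically. Convolve it with a smooth, even probability density supported in $[-\epsilon,\epsilon]$. The constraints on $(j,j')$ are convex, so they are preserved, and $|j'|\le2$ gives the approximation bound.

The resulting potential is $C^1$. Its radial derivative is $\|x\|j_\epsilon\ge\eta\|x\|$, and its gradient has norm $\|x\|(j_\epsilon^2+j_\epsilon'^2/4)^{1/2}\le\|x\|$. ∎

## Appendix B: Proofs for Section 3

In B.1 and B.2, Assumption 1 holds and Assumption 2 is needed only with $\kappa=1$. For bounded measurable $g$ and $h>0$, set
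$$
J_h(x)=\int_{\|x-h\xi\|<\|x\|}\{g(x)-g(x-h\xi)\}^2\{f(x)\wedge f(x-h\xi)\}\,\sigma(d\xi),
$$
and let $J(x)=\mathbb EJ_H(x)$. Each pair of points is counted at its outer endpoint, so the Dirichlet form is
$$
\mathcal E(g)=\langle g,(I-P)g\rangle_{L^2(F)}=\int J(x)\,dx .
$$
Put $R_0=K\sqrt{p+D}$, where $K\ge8$ will depend only on $\eta$. Note that $R_0\ge 2M$. By Markov's inequality,
$$
\Pr\big(p^{-1/3}/4\le H\le4\,\mathbb EH\big)\ge1/2. \tag{11}
$$

### B.1 The central region

The following is a local version of the smoothing argument in [2].

**Lemma 3.** *For $p\ge6$,*
$$
\inf_b\int_{B_{R_0}}(g-b)^2dF\le Cp^5\exp\{CD+16R_0\,\mathbb EH\}\,\Lambda^{p/2}\int_{B_{2R_0}}J\,dx .
$$

*Proof.* Fix $h$ in the interval in (11), so that $2h\le R_0$. Let $k_h$ be the density of $h(\xi+\xi')$ for independent uniform directions $\xi,\xi'$.

If $t=\langle\xi,\xi'\rangle$, then $(1+t)/2$ has the Beta$(\frac{p-1}2,\frac{p-1}2)$ law and $\|\xi+\xi'\|^2=2+2t$. It follows that
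$$
k_1(z)\propto\|z\|^{-1}(4-\|z\|^2)_+^{(p-3)/2}.
$$
This density belongs to $W^{1,1}$, and
$$
\|\nabla\log k_1(\xi+\xi')\|^2\le(1+t)^{-1}+2p^2(1-t)^{-2}.
$$
The moments $\mathbb E(1\pm t)^{-2}$ are bounded for $p\ge6$. Thus $k_h$ has Fisher information at most $Cp^2/h^2$.

Let $G=k_h*g$, which is bounded and $C^1$, and let
$$
W(x)=\int k_h(z)\{g(x-z)-g(x)\}^2dz .
$$
Cauchy–Schwarz and $\int\nabla k_h=0$ give $(G-g)^2\le W$ and $\|\nabla G\|^2\le Cp^2h^{-2}W$.

For $x\in B_{R_0}$, the path $x,\ x-h\xi,\ x-h\xi-h\xi'$ stays in $B_{2R_0}$. By (4), $f(x)$ is at most $e^{D+4hR_0}$ times the density at any of these points. Splitting the increment of $g$ into its two steps, each of which may point inward or outward, gives
$$
\int_{B_{R_0}}W\,dF\le8e^{D+4hR_0}\int_{B_{2R_0}}J_h\,dx .
$$
Apply Proposition 1 to $G$, use $(g-b)^2\le2(g-G)^2+2(G-b)^2$, and average over $h$ using (11). ∎

### B.2 The tails

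Define $\theta_2\in(\theta,\pi/2)$ by $\tan\theta_2=2^{1/4}\tan\theta$, and let $\theta_1=(\theta+\theta_2)/2$. For $x\neq0$, a subscript $\perp$ denotes the component orthogonal to $x$. Put
$$
\Xi(x,\xi)=\{\xi'\in\mathbb S^{p-1}:\ \angle(\xi',x)\le\theta_2,\ \langle\xi_\perp,\xi'_\perp\rangle\le0\}.
$$
By symmetry, $\sigma(\Xi(x,\xi))\ge\Omega(\theta_2)/2$.

**Lemma 4.** *There is $c_1\in(0,1)$ such that the following holds for all sufficiently small $c_0>0$, both depending only on $\eta$. Suppose*
$$
R=\|x\|\ge2M,\quad 0<h\le c_0R,\quad \delta=c_1h/R,\quad \beta=\angle(\xi,x)\le\theta+\delta,\quad \xi'\in\Xi(x,\xi).
$$
*Put $y=x-h\xi$, $y'=y-h\xi'$ and $\Delta=c_1Rh(\theta+\delta-\beta)$. Then $R>\|y\|>\|y'\|\ge R/2$, and*
$$
U(x)-U(y)\ge\Delta,\qquad U(x)-U(y')\ge\Delta+c_1Rh .
$$

*Proof.* Take $c_0$ small enough that $\theta+\delta\le\theta_1$. The assertions about norms hold for small $c_0$ because $\theta_2<\pi/2$.

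Consider any $z$ with $\|z\|\le2c_0R$ and $\alpha=\angle(z,x)\le\theta_2$. Set
$$
l=\|z\|\sin\alpha/\cos\theta,\qquad t=\|z\|\cos\alpha+l\sin\theta .
$$
Move radially inward from $x$ by $t$, and then straight to $x-z$. The second segment has length $l$. For small $c_0$, the whole path lies outside $B_{R/2}$, so (1) applies along it.

On the first segment $U$ falls by at least $\eta t(R-t/2)$. On the second it rises by at most $l(R-t+\|x-z\|)/2$, by convexity of the norm. Since $\eta t-l=\|z\|\sin(\theta-\alpha)$,
$$
U(x)-U(x-z)\ge\Big(R-\frac t2\Big)\|z\|\sin(\theta-\alpha)+\frac l2\big(R-\|x-z\|\big). \tag{12}
$$
For small $c_0$, one has $R-\|x-z\|\ge\frac12\|z\|\cos\theta_2$. So the last term is nonnegative, and it is at least $c_2\|z\|^2$ when $\alpha\ge\theta/2$, for some $c_2=c_2(\eta)>0$.

For $z=h\xi$, the right side of (12) is therefore at least
$$
\begin{cases}
\frac12Rh\sin(\theta/2),&\beta\le\theta/2,\\
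Rh(\theta-\beta)/\pi+c_2h^2,&\theta/2<\beta\le\theta,\\
(c_2-c_1)h^2,&\theta<\beta\le\theta+\delta .
\end{cases}
$$
Each is at least $\Delta=c_1Rh(\theta-\beta)+c_1^2h^2$ when $c_1$ is small.

For $z=h(\xi+\xi')$, the component along $x$ is at least $2h\cos\theta_2$, and $\|z_\perp\|\le\sqrt2\,h\sin\theta_2$. Hence $\tan\alpha\le2^{-1/4}\tan\theta$, and (12) is at least $cRh$. Since $\Delta\le2c_1Rh$, it suffices to take $3c_1\le c$. ∎

**Proposition 2.** *For every sufficiently large $K$ and all large $p$, every bounded measurable $g$ satisfies*
$$
\omega\int_{B_{R_0}^c}g^2dF\le\omega\int_{B_{R_0}}g^2dF+\int\Big(1-\frac1{\|x\|\vee2}\Big)J(x)\,dx .
$$

*Proof.* The constants are fixed in the order $c_1$, $c_0$, $K$. Call $(x,h)$ admissible if
$$
R=\|x\|\ge R_0\quad\text{and}\quad p^{1/6}/R\le h\le c_0R .
$$
Let $\chi(x,h)=1-(1+1/h)/R$ for admissible pairs, and let $\chi=0$ otherwise. For large $p$, $\chi\in[3/4,1]$ on admissible pairs.

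For an admissible pair use the notation of Lemma 4, and put $\varepsilon=e^{-\Delta/2}/p$. For real $u,v$, one has $(1-\varepsilon)u^2\le(u-v)^2+v^2/\varepsilon$. Apply this to $g(x)$ and $g(y)$, and then use $g(y)^2\le2\{g(y)-g(y')\}^2+2g(y')^2$. Lemma 4 gives
$$
\begin{aligned}
\chi(1-\varepsilon)f(x)g(x)^2\le{}&\chi\,\{f(x)\wedge f(y)\}\{g(x)-g(y)\}^2\\
&+2p\,e^{-\Delta/2}\{f(y)\wedge f(y')\}\{g(y)-g(y')\}^2\\
&+2p\,e^{-c_1Rh}f(y')g(y')^2 .
\end{aligned}\tag{13}
$$
Average (13) uniformly over $\xi'\in\Xi(x,\xi)$. Then integrate against $\sigma(d\xi)$ over $\beta\le\theta+\delta$, and against $dx$ and the law of $H$ over admissible pairs. The four resulting expressions are estimated in turn.

*Left side.* The density $\nu$ increases on $[0,\pi/2]$. Use $\chi(1-\varepsilon)\ge\chi-\varepsilon$ for $\beta\le\theta$, and $\chi(1-\varepsilon)\ge1/2$ for $\theta<\beta\le\theta+\delta$. For an admissible pair this gives
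$$
\int_{\beta\le\theta+\delta}\chi(1-\varepsilon)\,d\sigma\ge\omega-\frac{\omega(1+1/h)}R-\frac{2\nu(\theta)}{c_1pRh}+\frac{c_1h\,\nu(\theta)}{2R}.
$$
For $R\ge R_0$, Markov's inequality bounds the probability that $(x,H)$ is not admissible by $(1+1/c_0)\sqrt p/R$. If $K\ge4/c_0$, every $h$ in the interval in (11) is admissible. Averaging over $H$ and using $\omega\le C\nu(\theta)/p$ from (2), the coefficient of $f(x)g(x)^2$ is at least
$$
\omega+\frac{\nu(\theta)}R\big(cp^{-1/3}-Cp^{-1/2}\big)\ge\omega\Big(1+\frac{p^{1/3}}R\Big) \tag{14}
$$
for large $p$.

*First term.* Since $\|y\|<\|x\|$, this contributes at most $\mathbb E\int\chi(x,H)J_H(x)\,dx$.

*Second term.* The average over $\xi'$ is at most $4p\,e^{-\Delta/2}J_h(y)/\Omega(\theta_2)$. Change variables from $x$ to $y$ with $\xi,h$ fixed, which preserves Lebesgue measure. Only pairs with $h\le2c_0\|y\|$ and $\|y\|h\ge p^{1/6}/2$ contribute.

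Fix such a pair $(y,h)$ and let $\beta'=\angle(\xi,y)$. With $x=y+h\xi$, the quantities $R$, $\beta$ and $\delta$ are functions of $\beta'$, and
$$
\frac{d\beta}{d\beta'}=\frac{\|y\|^2+h\|y\|\cos\beta'}{R^2}=1+O(c_0),\qquad
\frac{d\delta}{d\beta'}=\frac{c_1h^2\|y\|\sin\beta'}{R^3}=O(c_0^2).
$$
For small $c_0$, the function $\theta+\delta-\beta$ thus has derivative at most $-1/2$. Every contributing $\xi$ also satisfies $R\ge\|y\|$ and $\beta'\le\theta+O(c_0)\le\theta_1$. Hence the integral of $e^{-\Delta/2}$ over contributing $\xi$ is at most
$$
2\nu(\theta_1)\int_0^\infty e^{-c_1\|y\|ht/2}\,dt=\frac{4\nu(\theta_1)}{c_1\|y\|h}.
$$
Since $\theta_1<\theta_2<\pi/2$, the ratio $\nu(\theta_1)/\Omega(\theta_2)$ is exponentially small in $p$. For large $p$, the coefficient of $J_h(y)$ is therefore at most $\min\{1/(\|y\|h),1/2\}$.

Add the first term. The combined coefficient of $J_h(y)$ is at most $1-1/\|y\|$ if $(y,h)$ is admissible, and at most $1/2$ otherwise. So the first two terms contribute at most
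$$
\int\Big(1-\frac1{\|y\|\vee2}\Big)J(y)\,dy. \tag{15}
$$

*Third term.* Bound the averaging density of $\xi'$ by $2/\Omega(\theta_2)$, and change variables from $x$ to $y'$ with $\xi,\xi',h$ fixed. Write $r=\|y'\|$. Every contributing configuration satisfies $R_0/2\le r\le R$, $rh\ge p^{1/6}/2$, and
$$
\angle(\xi,y')\le\theta+Ch/r,\qquad\angle(\xi',y')\le\theta_2+Ch/r .
$$
By (2), the coefficient of $f(y')g(y')^2$ is at most
$$
\frac{4p\,e^{-c_1rh}}{\Omega(\theta_2)}\,\Omega(\theta+Ch/r)\,\Omega(\theta_2+Ch/r)\le4p\,\omega\exp\{-c_1rh+Cph/r\}.
$$
Here $C$ does not depend on $K$, and $r^2\ge K^2p/4$. For large $K$ the bound is at most $4p\,\omega e^{-c_1rh/2}$. For large $p$ this is at most $\omega/(rh)$, because $rh\ge p^{1/6}/2$. After averaging over $H$, the third term is at most
$$
\omega\int_{\|y'\|\ge R_0/2}\frac{p^{1/3}}{\|y'\|}\,g(y')^2\,F(dy').
$$
The part outside $B_{R_0}$ is cancelled by the surplus in (14). The remainder is at most $\omega\int_{B_{R_0}}g^2dF$. Together with (15), this proves the proposition. ∎

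### B.3 Proof of Theorem 1(i)

Fix $K$ as in Proposition 2. Choose $\kappa\le1$ so that $e^{16K\kappa}\le\eta^{-1/4}$. Assumption 2 gives $16R_0\,\mathbb EH\le16K\kappa(p+D)$. Also $\omega\Lambda^{p/2}\le C\eta^{p/2}$, by (2) and $\Lambda\le1/\eta$.

Subtract from a bounded function $g$ its conditional mean on $B_{R_0}$. This leaves $J$ unchanged. For large $p$, Lemma 3 gives
$$
2\omega\int_{B_{R_0}}g^2dF\le\frac{e^{C_0D-cp}}{2R_0}\int_{B_{2R_0}}J\,dx\le e^{C_0D-cp}\int\frac{J(x)}{\|x\|\vee2}\,dx .
$$
Decrease $\kappa$, if necessary, so that $C_0\kappa\le c$. Proposition 2 now yields
$$
\omega\operatorname{Var}_F(g)\le\omega\int g^2dF\le e^{C_0(D-\kappa p)_+}\,\mathcal E(g).
$$
By density, $\gamma\operatorname{Var}_F(g)\le\mathcal E(g)$ on $L^2(F)$.

The lower end of the spectrum is handled by a variant of the positivity argument in [3]. Put $g_t=g\mathbf 1_{\{f>t\}}$. Dropping the rejection term and using Plancherel's theorem,
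$$
\langle g,Pg\rangle_{L^2(F)}\ge\int_0^\infty\langle g_t,q*g_t\rangle_{L^2(dx)}\,dt\ge(\inf\hat q)\int g^2dF, \tag{16}
$$
where $\hat q$ is the characteristic function of $Z$. The first three coordinates of $Z$ are spherically symmetric, so each value of $\hat q$ is an average of values of $\sin t/t$. Thus $\hat q\ge-1/4$. Since $\gamma<1/2$, the norm of $P$ on mean-zero functions is at most $\lambda=1-\gamma$.

The function $a$ is continuous. Applying the spectral gap inequality to indicators of balls shrinking to $x$ shows that $a(x)\ge\gamma$.

Fix $x$, abbreviate $a=a(x)$, and write $P(x,\cdot)=(1-a)\delta_x+\mu_x$. The measure $\mu_x$ has mass $a$ and an $F$-density bounded by $\|q\|_\infty/f(x)$. The centered density therefore has $L^2(F)$ norm at most $\{\|q\|_\infty/f(x)\}^{1/2}$. Decomposing at the first acceptance,
$$
P^n(x,\cdot)-F=(1-a)^n(\delta_x-F)+\sum_{i=0}^{n-1}(1-a)^i(\mu_x-aF)P^{n-1-i}.
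$$
By reversibility and Cauchy–Schwarz, its total variation norm is at most
$$
\lambda^n+\frac n2\lambda^{n-1}\sqrt{\|q\|_\infty/f(x)} .
$$
Since $\lambda\ge1/2$, the claim follows. ∎

### B.4 Proof of Theorem 1(ii)

The average of $\Pr\{\angle(Z,v)\le\theta\}$ over unit vectors $v$ equals $\omega$. Choose coordinates so that this probability is at most $\omega$ for $v=e_1$.

The profile $j(\beta)=\sin\{(\theta+2\beta)\wedge(\pi/2)\}$ satisfies the hypotheses of Lemma 2. Let $U_0(x)=\frac12\|x\|^2j(\angle(x,e_1))$. For fixed $z$, as $R\to\infty$,
$$
U_0(Re_1-z)-U_0(Re_1)=R\big(\|z_\perp\|\cos\theta-z_1\sin\theta\big)+O(1).
$$
This tends to $+\infty$ whenever $\angle(z,e_1)>\theta$. Given $t>0$, dominated convergence provides $R$ such that the acceptance probability for $U_0$ at $x=Re_1$ is less than $\omega+t$.

A second application of dominated convergence shows that the same holds for the target $f\in\mathcal F_p(0)$ of Lemma 2 when $\epsilon$ is small. As in [5, 13],
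$$
\|P^n(x,\cdot)-F\|_{TV}\ge P^n(x,\{x\})\ge\{1-a(x)\}^n .
$$
Thus $\rho(f,q)\ge1-\omega-t$, and $t$ was arbitrary. The last assertion of Theorem 1 follows from (i), (ii) and $\mathcal F_p(0)\subset\mathcal F_p(D)$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 2

The upper bound is Proposition 1 with $D=0$ and $R=\infty$.

For the lower bound, let $s=\arcsin(x_1/\|x\|)$ be the latitude, and consider the profile
$$
j(s)=\cos\{(\tau+2|s|)\wedge3\tau\}.
$$
It equals $\cos\tau$ at $s=0$ and $\eta$ for $|s|\ge\tau$. Apply Lemma 2, in the variable $\pi/2-s$, with $\epsilon=1/p$. This gives $f\in\mathcal F_p(0)$, symmetric in $x_1$, for which $j_\epsilon^{-p/2}$ is within constant factors of $j^{-p/2}$.

If $X\sim F$, its latitude has density proportional to $\cos^{p-2}s\ j_\epsilon(s)^{-p/2}$. Conditionally on $s$, the variable $j_\epsilon(s)\|X\|^2$ is $\chi^2_p$.

The integral of the unnormalized latitude density over $[\tau,\tau+1/p]$ is at least $cp^{-1}(\cos^2\tau/\eta)^{p/2}$. Since $\log j$ is Lipschitz, the unnormalized density is everywhere at most $C(\cos\tau)^{-p/2}e^{Cp|s|}$. Therefore
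$$
F(|s|\le t)\le C\Lambda^{-p/2}e^{Cpt}\qquad(t\ge0). \tag{17}
$$

Let $G=(-1)\vee(ps\wedge1)$. It has mean zero, and (17) gives $\operatorname{Var}_F(G)\ge1/2$ for large $p$. Since $\mathbb E(\|X\|^{-2}\mid s)\le1/(p-2)$,
$$
\int\|\nabla G\|^2dF\le\frac{p^2}{p-2}\,F(|s|\le1/p)\le Cp\,\Lambda^{-p/2}.
$$
As $p\ge3$, smoothing $G$ and cutting it off near the origin approximates it in $H^1(F)$ by bounded $C^1$ functions. Hence $C_P(f)\ge cp^{-1}\Lambda^{p/2}$. ∎

### C.2 Proof of Theorem 3

Constants may now depend also on $\ell$.

*Upper bound.* Let $f\in\mathcal F_p(0)$. Integration by parts gives $\eta\,\mathbb E\|X\|^2\le\mathbb E\langle X,\nabla U(X)\rangle=p$. Take $K=8/\sqrt\eta$, so that $F(B_{R_0}^c)\le1/64$.

For large $p$, Lemma 3 applies with $\mathbb EH\le\ell$. If $0\le g\le2$, the minimizing $b$ in that lemma lies in $[0,2]$. Thus
$$
\operatorname{Var}_F(g)\le A_1\mathcal E(g)+\tfrac1{16},\qquad A_1=e^{C\sqrt p}\Lambda^{p/2}.
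$$
For $\mu\le2F$, the density of $\mu P^n$ is $g_n=P^ng_0$, where $g_0=d\mu/dF$. It takes values in $[0,2]$.

The operator $P$ is positive by (16), since $\hat q\ge0$. The spectral theorem gives
$$
\mathcal E(g_n)\le\frac{\int g_0^2\,dF}{2n+1}\le\frac1n .
$$
For $n\ge8A_1$, it follows that $\|\mu P^n-F\|_{TV}\le\frac12\operatorname{Var}_F(g_n)^{1/2}\le1/4$.

*Lower bound.* Use the target of C.1. In stationarity, the probability of crossing the hyperplane $x_1=0$ in one step is at most $\Pr(|X_1|\le|Z_1|)$, with $X$ and $Z$ independent.

Put $b=(e\Lambda)^{-1/2}$. Since $j_\epsilon\le1$, the chi-squared Chernoff bound gives
$$
\Pr(\|X\|\le b\sqrt p)\le(eb^2)^{p/2}=\Lambda^{-p/2}.
$$
Off this event, $|X_1|\le|Z_1|$ implies $|s|\le2|Z_1|/(b\sqrt p)$. Since $\sqrt p\,Z_1\sim N(0,\ell^2)$, (17) yields
$$
\Pr(|X_1|\le|Z_1|)\le\Lambda^{-p/2}\Big(1+C\,\mathbb Ee^{C\sqrt p\,|Z_1|}\Big)\le C\Lambda^{-p/2}.
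$$
Let $\mu=F(\,\cdot\mid x_1>0)$, which satisfies $\mu\le2F$. A union bound gives $\mu P^n(x_1\le0)\le2Cn\Lambda^{-p/2}$, whereas $F(x_1\le0)=1/2$. Total variation distance at most $1/4$ therefore requires $n\ge c\Lambda^{p/2}$. ∎
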